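# A Short Proof of Strong Duality in Rotation Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we revisit the strong duality theorem of Eriksson, Olsson, Kahl and Chin. It certifies a stationary point of rotation averaging as globally optimal when the angular residuals lie below a threshold determined by the camera graph. We give a short proof that replaces their eigenvalue perturbation analysis with a one-line identity on each edge and the Cauchy–Schwarz inequality.

The argument also gives the larger threshold $\arcsin\sqrt{\lambda_2/(2d_{\max})}$, where $\lambda_2$ is the Fiedler value and $d_{\max}$ the largest degree. On a cycle with $n$ vertices this equals $\pi/n$, a sharp value that previously needed its own proof.

## 1. Introduction

Rotation averaging asks for the orientations of $n$ cameras, given noisy relative rotations along the edges of a graph. The problem is non-convex, so a point found by local optimization need not be a global solution. Eriksson *et al.* [1, Theorem 4.1] proved that it is one, and that the Lagrangian relaxation is tight, if all residual angles satisfy an explicit spectral bound.

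Their proof treats the dual certificate as a perturbed graph Laplacian. A block version of Gerschgorin's theorem and two lemmas on block norms bound the perturbation. A rank-three shift then removes the null space, and an eigenvalue perturbation inequality finishes the argument. The resulting bound is weak on long cycles, which are handled separately through the structure of their stationary points [1, Theorem 4.2].

We keep the certificate but need none of these steps. We write its quadratic form in terms of the sum and the difference of the two vectors on each edge. Positivity then follows from Cauchy–Schwarz and the variational definition of the Fiedler value.

**Related work.** The closest work is [1], from which we take the formulation, the certificate and the change of coordinates to residual rotations. All comparisons below refer to that paper. It has a journal version [2], whose full text we have not consulted. Parra *et al.* [3] rely on the general bound of [1], and Moreira *et al.* [4] use its cycle theorem to certify closed-form solutions. We are not aware of an earlier simplification of the proof, or of an earlier appearance of the threshold obtained here.

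Tightness of semidefinite relaxations on general graphs is also proved by Rosen *et al.* [5] and by McRae and Boumal [6]. Their hypotheses concern the noise relative to a ground truth, rather than the residuals of a candidate solution. Wilson *et al.* [7] compare the Hessian of the geodesic cost with a graph Laplacian, edge by edge, to obtain local convexity.

Pairing edge sums with edge differences through Cauchy–Schwarz is a classical step in proofs of the discrete Cheeger inequality, see Mohar [8] and Chung [9, Chapter 2], and we borrow it from there. Cheeger inequalities for synchronization were developed by Bandeira *et al.* [10]. Our observation is that the dual certificate has exactly the form this step requires.

Our contributions are:

- A short, self-contained proof of the main theorem of [1].
- A threshold that is never smaller than the original one, and that contains the cycle theorem of [1] as a special case.

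### 1.1 Notation and Conventions

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices, degrees $d_i$ and largest degree $d_{\max}$. We write $j\sim i$ for adjacent vertices. A sum over $E$ counts each edge once. Vector norms are Euclidean.

The Laplacian $L_G$ is the symmetric matrix of the quadratic form $\sum_{(i,j)\in E}(t_i-t_j)^2$ on $\mathbb R^n$. Its kernel consists of the constant vectors. The Fiedler value $\lambda_2>0$ is the minimum of the form over unit vectors with zero sum. Applying this to each coordinate of $x_1,\dots,x_n\in\mathbb R^3$ gives

$$
\sum_{(i,j)\in E}\|x_i-x_j\|^2\ \ge\ \lambda_2\sum_i\|x_i\|^2
\qquad\text{whenever }\sum_i x_i=0. \tag{1}
$$

Since $(n-1)\lambda_2\le\operatorname{tr}(L_G)\le nd_{\max}$, we also have $\lambda_2\le2d_{\max}$.

## 2. Problem Statement

Each edge carries a measurement $\tilde R_{ij}\in\mathrm{SO}(3)$, with $\tilde R_{ji}=\tilde R_{ij}^T$. Let $\tilde R$ be the symmetric $3n\times3n$ matrix whose $(i,j)$ block is $\tilde R_{ij}$ if $j\sim i$ and zero otherwise. For rotations $R=[R_1\ \cdots\ R_n]$, the chordal cost is

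$$
\sum_{(i,j)\in E}\|R_i\tilde R_{ij}-R_j\|_F^2=6|E|-\operatorname{tr}(R\tilde RR^T).
$$

Dropping the constant leaves the primal problem

$$
(P)\qquad \min_{R\in\mathrm{SO}(3)^n} f(R),\qquad f(R)=-\operatorname{tr}(R\tilde RR^T).
$$

At a feasible point $R^*$, the *residual rotations* are $\mathcal E_{ij}=R_i^*\tilde R_{ij}R_j^{*T}$. They satisfy $\mathcal E_{ji}=\mathcal E_{ij}^T$. The *angular residual* $\alpha_{ij}=\angle(R_i^*\tilde R_{ij},R_j^*)\in[0,\pi]$ is the rotation angle of $\mathcal E_{ij}$.

## 3. Optimality Conditions

The material in this section is standard and is common to our proof and that of [1]. We derive it for completeness.

### 3.1 Necessary Local Optimality Conditions

Replace one rotation $R_i^*$ by $e^{t\Omega}R_i^*$, where $\Omega$ is skew-symmetric. The derivative of $f$ at $t=0$ is $-2\operatorname{tr}(\Omega\sum_{j\sim i}\mathcal E_{ij})$. Hence $R^*$ is stationary exactly when $\sum_{j\sim i}\mathcal E_{ij}$ is symmetric for every $i$.

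Let $\Lambda^*$ be the block-diagonal matrix with blocks

$$
\Lambda_i^*=R_i^{*T}\Big(\sum_{j\sim i}\mathcal E_{ij}\Big)R_i^*. \tag{2}
$$

By construction $\Lambda_i^*R_i^{*T}=\sum_{j\sim i}\tilde R_{ij}R_j^{*T}$, so we obtain the KKT conditions.

**Lemma 3.1.** *If $R^*$ is stationary, then $\Lambda^*$ is symmetric and $(\Lambda^*-\tilde R)R^{*T}=0$.*

### 3.2 Sufficient Global Optimality Conditions

Collect the multipliers of the constraints $R_i^TR_i=I$ in a symmetric block-diagonal matrix $\Lambda$. On the feasible set, $f$ agrees with the Lagrangian:

$$
f(R)=\operatorname{tr}\big(R(\Lambda-\tilde R)R^T\big)-\operatorname{tr}(\Lambda). \tag{3}
$$

Minimizing the right-hand side over all $R\in\mathbb R^{3\times3n}$ leads to the dual problem

$$
(D)\qquad\max_{\Lambda-\tilde R\succeq0}\ -\operatorname{tr}(\Lambda).
$$

By (3), $f(R)\ge-\operatorname{tr}(\Lambda)$ for every primal feasible $R$ and dual feasible $\Lambda$. At a stationary point, (3) and Lemma 3.1 give $f(R^*)=-\operatorname{tr}(\Lambda^*)$. This proves the following.

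**Lemma 3.2.** *If $R^*$ is stationary and $\Lambda^*-\tilde R\succeq0$, then $R^*$ is a global minimizer of $(P)$, and the optimal values of $(P)$ and $(D)$ coincide.*

## 4. Main Result

We first state the theorem with the threshold that our proof produces, and deduce the results of [1] from it. The proof follows in Section 4.2.

### 4.1 Strong Duality Theorem

**Theorem 4.1 (Strong Duality).** *Define $\beta\in(0,\pi/2]$ by*

$$
\sin^2\beta=\frac{\lambda_2}{2d_{\max}}. \tag{4}
$$

*If $R^*$ is a stationary point of $(P)$ with $\alpha_{ij}\le\beta$ on every edge, then $R^*$ is a global minimizer and there is no duality gap between $(P)$ and $(D)$.*

**Corollary 4.1 (Theorem 4.1 of [1]).** *The same conclusions hold for a stationary point whose angular residuals are all at most*

$$
\alpha_{\max}=2\arcsin\left(\sqrt{\frac14+\frac{\lambda_2}{2d_{\max}}}-\frac12\right).
$$

*Proof.* The number $s=\sin(\alpha_{\max}/2)\in(0,1)$ satisfies $s(1+s)=\sin^2\beta$. Thus $2s^2\le s(1+s)\le1$, so $\alpha_{\max}\le\pi/2$. Moreover,

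$$
\sin^2\alpha_{\max}=4s^2(1-s^2)=4s(1-s)\sin^2\beta\le\sin^2\beta .
$$

Hence $\alpha_{\max}\le\beta$. $\square$

The two thresholds have different orders on weakly connected graphs. As $\rho=\lambda_2/(2d_{\max})$ tends to zero, $\alpha_{\max}$ is asymptotic to $2\rho$, whereas $\beta$ is asymptotic to $\sqrt\rho$.

**Example.** Among the five real datasets in [1, Table 2], only *Pumpkin* is not covered by the original theorem. Its largest residual is reported as $8.63^\circ$, against $\alpha_{\max}=3.59^\circ$. From the latter value, the relation $\sin^2\beta=s(1+s)$ gives $\beta>10.3^\circ$, so Theorem 4.1 covers this instance too.

**Complete graphs.** Here $\lambda_2=n$ and $d_{\max}=n-1$, so $\sin^2\beta>1/2$. Residuals up to $45^\circ$ are therefore admissible for every $n$, compared with $42.9^\circ$ in [1].

**Cycle graphs.** Here $\lambda_2=4\sin^2(\pi/n)$ and $d_{\max}=2$, so $\beta=\pi/n$.

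**Corollary 4.2 (Theorem 4.2 of [1]).** *On a cycle with $n$ vertices, a stationary point whose angular residuals are all at most $\pi/n$ is a global minimizer, and there is no duality gap.*

A known example shows that this value cannot be increased (compare [1, 4]). Let $Z(\theta)$ be the rotation by $\theta$ about a fixed axis. Take $\pi/n<\alpha\le\pi$ and set $\tilde R_{i,i+1}=Z(\alpha)$, with indices modulo $n$. The point $R_i^*=I$ has all residuals equal to $\alpha$, and it is stationary because $Z(\alpha)+Z(-\alpha)$ is symmetric. It is not optimal, since $R_i=Z(2\pi i/n)$ has all residuals equal to $|\alpha-2\pi/n|<\alpha$.

### 4.2 Proof of Theorem 4.1

By Lemma 3.2, it suffices to show that $Q=z^T(\Lambda^*-\tilde R)z\ge0$ for every $z\in\mathbb R^{3n}$. Write the blocks of $z$ as $z_i=R_i^{*T}x_i$. Adding one vector $c$ to all the $x_i$ adds $R^{*T}c$ to $z$, which leaves $Q$ unchanged by Lemma 3.1. We may therefore assume that $\sum_i x_i=0$. From (2),

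$$
Q=\sum_i\sum_{j\sim i}x_i^T\mathcal E_{ij}(x_i-x_j). \tag{5}
$$

Fix an edge $(i,j)$ and put $u=x_i-x_j$ and $v=x_i+x_j$. Split $\mathcal E_{ij}=S+K$ into its symmetric and skew-symmetric parts. The two terms of (5) that belong to this edge add up to

$$
x_i^T(S+K)u-x_j^T(S-K)u=u^TSu+v^TKu. \tag{6}
$$

If $w$ is a unit axis of $\mathcal E_{ij}$, Rodrigues' formula says that $S=\cos\alpha_{ij}\,I+(1-\cos\alpha_{ij})ww^T$ and $Ku=\sin\alpha_{ij}\,(w\times u)$. Since $0\le\alpha_{ij}\le\beta\le\pi/2$, the quantity (6) is at least $\|u\|^2\cos\beta-\|u\|\|v\|\sin\beta$.

Summing over the edges and applying Cauchy–Schwarz, we get

$$
Q\ \ge\ a\,(a\cos\beta-b\sin\beta), \tag{7}
$$

where $a,b\ge0$ are defined by

$$
a^2=\sum_{(i,j)\in E}\|x_i-x_j\|^2,\qquad b^2=\sum_{(i,j)\in E}\|x_i+x_j\|^2 .
$$

The parallelogram law gives $a^2+b^2=2\sum_i d_i\|x_i\|^2$. Hence, by (4) and then (1),

$$
(a^2+b^2)\sin^2\beta\ \le\ \lambda_2\sum_i\|x_i\|^2\ \le\ a^2 .
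$$

This says that $b\sin\beta\le a\cos\beta$, and (7) gives $Q\ge0$. $\square$

## 5. Conclusions

We have derived the strong duality theorem for rotation averaging from the edge identity (6). Both terms on its right-hand side contain the difference $x_i-x_j$. The effect of the residuals is therefore small on slowly varying vectors, which are the vectors on which the Laplacian form is small. An operator norm bound on the perturbation discards this information. Keeping it shortens the proof, enlarges the threshold, and removes the need to treat cycles separately.

## References

[1] A. Eriksson, C. Olsson, F. Kahl and T.-J. Chin. Rotation averaging and strong duality. In *CVPR*, 2018. arXiv:1705.01362.

[2] A. Eriksson, C. Olsson, F. Kahl and T.-J. Chin. Rotation averaging with the chordal distance: Global minimizers and strong duality. *IEEE Trans. Pattern Analysis and Machine Intelligence*, 43(1):256–268, 2021.

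[3] Á. Parra, S.-F. Chng, T.-J. Chin, A. Eriksson and I. Reid. Rotation coordinate descent for fast globally optimal rotation averaging. In *CVPR*, 2021. arXiv:2103.08292.

[4] G. Moreira, M. Marques and J. P. Costeira. Rotation averaging: A primal-dual method and closed-forms in cycle graphs. arXiv:2406.18564, 2024.

[5] D. M. Rosen, L. Carlone, A. S. Bandeira and J. J. Leonard. SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group. *International Journal of Robotics Research*, 38(2–3):95–125, 2019.

[6] A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941, 2023.

[7] K. Wilson, D. Bindel and N. Snavely. When is rotations averaging hard? In *ECCV*, 2016.

[8] B. Mohar. Isoperimetric numbers of graphs. *Journal of Combinatorial Theory, Series B*, 47(3):274–291, 1989.

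[9] F. R. K. Chung. *Spectral Graph Theory*. American Mathematical Society, 1997.

[10] A. S. Bandeira, A. Singer and D. A. Spielman. A Cheeger inequality for the graph connection Laplacian. arXiv:1204.3873, 2012.
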